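# A Brownian Bridge Criterion for Extremes of Dependent Gaussian Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study componentwise maxima of Gaussian triangular arrays whose correlations at lag $k\ge1$ are bounded above by a non-increasing function $r_n(k)\in[0,1]$. To $r_n$ we attach the probability $\vartheta_n$ that a Brownian bridge stays below an explicit barrier. If $\vartheta_n\to1$, the maxima behave as for independent observations, so the Hüsler–Reiss condition yields the Hüsler–Reiss limit. If $r_n$ is also the autocorrelation of one component, then $\vartheta_n\to1$ is necessary for that limit. In particular, the range $\alpha<(1-\sigma)/(1+\sigma)$ in the theorem of Hashorva and Weng can be replaced by $\alpha<1-\sigma$, and by no larger range. We also treat stationary arrays with clustered extremes, assuming asymptotically dependent components, one non-negative monotone autocorrelation, and Berman's condition at lags of order $n$. For these we characterise when the limit theorem of Hashorva, Peng and Weng holds with a positive extremal index.

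## 1. Introduction and Main Result

The Hüsler–Reiss distribution with parameter $\lambda\in[0,\infty]$ is
$$H_\lambda(x,y)=\exp\Big(-\Phi\big(\lambda+\tfrac{x-y}{2\lambda}\big)e^{-y}-\Phi\big(\lambda+\tfrac{y-x}{2\lambda}\big)e^{-x}\Big),$$
where $\Phi$ is the standard normal distribution function and the endpoint cases are defined by continuity. Both margins equal $\Lambda(x)=\exp(-e^{-x})$. Hüsler and Reiss (1989) obtained $H_\lambda$ as the limit law of the maxima of $n$ independent standard Gaussian pairs whose correlation $\rho_0(n)$ satisfies
$$(1-\rho_0(n))\ln n\to\lambda^2. \tag{1.1}$$
The levels are
$$u_n(x)=b_n+\frac{x}{\sqrt{2\ln n}},\qquad b_n=\sqrt{2\ln n}-\frac{\ln(4\pi\ln n)}{2\sqrt{2\ln n}}.$$

Hashorva and Weng (2013) extended this limit to stationary rows under a version of the condition of Berman (1964). They assume that the lagged correlations are at most $\sigma<1$ in modulus, and uniformly $o(1/\ln n)$ beyond lag $n^\alpha$ for some $\alpha<(1-\sigma)/(1+\sigma)$. Hashorva, Peng and Weng (2015), building on Hsing, Hüsler and Reiss (1996), use summability conditions instead and allow extremes to cluster. Isaev et al. (2021) give related conditions without stationarity.

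These are sufficient conditions, and they control the expected number of pairs of exceedances. That expectation can diverge without affecting the limit law. We give a condition that permits this and is also necessary when the autocorrelations are non-negative and monotone.

Fix $d\ge1$. For each $n$, let $\mathbf X_{n,k}=(X^{(1)}_{n,k},\dots,X^{(d)}_{n,k})$, $1\le k\le n$, be jointly Gaussian with standard normal entries. Put
$$\rho_{ij}(k,l,n)=\operatorname{corr}(X^{(i)}_{n,k},X^{(j)}_{n,l}),\qquad M_n^{(i)}=\max_{k\le n}X^{(i)}_{n,k},$$
$$F_n(\mathbf x)=P\big(M^{(i)}_n\le u_n(x_i),\ 1\le i\le d\big).$$
We call the array *stationary* if $\rho_{ij}(k,l,n)=\rho_{ij}(|k-l|,n)$.

A *profile* is a non-increasing function $r_n:\{1,\dots,n-1\}\to[0,1]$. With $B$ a standard Brownian bridge on $[0,1]$, define
$$\vartheta_n=P\Big(\sqrt{2\ln n}\,B(r_n(k))<\ln\frac nk-r_n(k)\ln n\ \text{ for all }1\le k\le n/2\Big). \tag{1.2}$$
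Let $\Psi_n(t)$ be the probability that two standard Gaussian variables with correlation $t$ both exceed $b_n$.

**Assumption B.** There are profiles $r_n$ such that $\vartheta_n\to1$ and
$$\Delta_n:=\sum_{i,j}\sum_{k\ne l}\big[\Psi_n(\rho_{ij}(k,l,n))-\Psi_n(r_n(|k-l|))\big]_+\to0 .$$

If $\rho_{ij}(k,l,n)\le r_n(|k-l|)$ for all $i,j$ and $k\neq l$, then $\Delta_n=0$. The assumption requires neither stationarity nor a lower bound on the correlations.

**Theorem 1.1.** *Under Assumption B,*
$$\sup_{\mathbf x\in\mathbb R^d}\Big|F_n(\mathbf x)-\prod_{k=1}^nP\big(X^{(i)}_{n,k}\le u_n(x_i),\ 1\le i\le d\big)\Big|\to0 .$$
*In particular, if $d=2$ and $\rho_{12}(k,k,n)=\rho_0(n)$ satisfies (1.1) with $\lambda\in[0,\infty]$, then $F_n\to H_\lambda$ uniformly.*

The converse holds when the profile is a lower bound.

**Theorem 1.2.**

*(i) Let $r_n$ be profiles with $\rho_{11}(k,l,n)\ge r_n(|k-l|)$ for $k\ne l$. If $P(M_n^{(1)}\le u_n(x))\to\Lambda(x)$ for one $x\in\mathbb R$, then $\vartheta_n\to1$.*

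*(ii) Let a stationary bivariate array satisfy (1.1) with $\rho_0(n)=\rho_{12}(0,n)$. Suppose that $\rho_{11}(\cdot,n)$ and $\rho_{22}(\cdot,n)$ are profiles, and that*
$$\rho_{12}(k,n)\le r_n(k):=\max\{\rho_{11}(k,n),\rho_{22}(k,n)\},\qquad k\ge1.$$
*Then $F_n\to H_\lambda$ if and only if $\vartheta_n\to1$.*

Section 2 relates these results to earlier work, derives explicit thresholds, and treats critical and clustered arrays. Section 3 contains the proofs.

## 2. Discussion and Extensions

Given an exceedance, the Gaussian contribution that it shares with its $k$ nearest neighbours fluctuates like $B(r_n(k))$. When this fluctuation crosses the barrier in (1.2), the neighbours produce many further exceedances. Pair counts are inflated by such crossings even when the crossings are unlikely.

At the two ends of the range of lags, $\vartheta_n\to1$ implies the familiar requirements
$$(1-r_n(1))\ln n\to\infty,\qquad r_n(\lceil\varepsilon n\rceil)\ln n\to0\quad\text{for all }\varepsilon\in(0,\tfrac12). \tag{2.1}$$
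The choice $r_n\equiv0$ has $\vartheta_n=1$ and reduces Assumption B to a pair-counting condition.

The closest related ideas come from hierarchical fields. For the generalised random energy model with finitely many levels, Bovier and Kurkova (2004) found the threshold for independent-type extremes, as well as a constant factor in the borderline case. Barrier arguments go back to Bramson (1978). Bovier and Hartung (2015) and Alban et al. (2024) use them for variable-speed branching Brownian motion, and Fels and Hartung (2019) transfer them to a free field by Gaussian comparison. We borrow the barrier and the comparison with trees from this literature. Here the array has no prescribed structure, and the profile may depend arbitrarily on $n$.

Our first consequence determines the exact range of $\alpha$ in the theorem of Hashorva and Weng.

**Corollary 2.1.** *Let $\sigma\in(0,1)$.*

*(i) Suppose that $\rho_{ij}(k,l,n)\le\sigma$ for $k\ne l$, and $\rho_{ij}(k,l,n)\le\varepsilon_n/\ln n$ for $|k-l|\ge n^\alpha$, where $0\le\varepsilon_n\to0$ and $0<\alpha<1-\sigma$. Then Assumption B holds.*

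*(ii) Let $\gamma\in\mathbb R$ and $m_n=\lfloor n^{1-\sigma}e^{-\gamma\sqrt{\ln n}}\rfloor$. Consider the stationary bivariate array with $\rho_{ij}(k,n)=\rho_{ij}(0,n)\,\sigma(1-k/m_n)_+$ for $k\ge1$, where $\rho_{12}(0,n)$ satisfies (1.1) with $\lambda<\infty$. Then*
$$F_n\to H_\lambda^{\vartheta},\qquad\vartheta=\Phi\big(\gamma/\sqrt{2\sigma(1-\sigma)}\big).$$

Taking $\gamma=0$ shows that at $\alpha=1-\sigma$ the limit can be $\sqrt{H_\lambda}$.

For general profiles the boundary is of iterated logarithm type. Put $\ell_k=\min\{\ln k,\ln(n/k)\}$ and $\psi(t)=\sqrt{t\ln\ln t}$. For an integer $K\ge2$, let $\vartheta_{n,K}$ be the probability in (1.2) with $k$ restricted to $K\le k\le n/K$.

**Corollary 2.2.** *Suppose that for some $c>0$, some $K_0$ and all large $n$, the profiles satisfy*
$$r_n(k)\ln n\le\ln(n/k)-c\,\psi(\ell_k),\qquad K_0\le k\le n/K_0. \tag{2.2}$$
*If $c>2$, then*
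$$\lim_{K\to\infty}\liminf_{n\to\infty}\vartheta_{n,K}=1, \tag{2.3}$$
*and if (2.1) also holds, then $\vartheta_n\to1$.*

*For every $c\in(0,2)$ there is a stationary univariate array whose autocorrelations are profiles satisfying (2.1) and (2.2), but for which $F_n(x)\to1$ for all $x$.*

We next allow clusters. Consider a stationary array such that, for all $i,j$,
$$(1-\rho_{ij}(k,n))\ln n\to\delta_{ij}(k),\qquad\delta_{ij}(0)<\infty,\qquad\delta_{ij}(k)\in(0,\infty]\ \ (k\ge1), \tag{2.4}$$
$$\max_{\varepsilon n\le k<n}|\rho_{ij}(k,n)|\ln n\to0\quad\text{for all }\varepsilon\in(0,1). \tag{2.5}$$
For any array, write $E_k=\bigcup_i\{X^{(i)}_{n,k}>u_n(x_i)\}$. Under (2.4), the limits
$$V_q(\mathbf x)=\lim_{n\to\infty} nP(E_1\cup\dots\cup E_q)$$
exist (Hashorva, Peng and Weng, 2015, Lemma 3.3). The difference $V_q-V_{q-1}$ equals $\lim_n nP(E_1\cap E_2^c\cap\dots\cap E_q^c)$. It therefore decreases to a limit $V$, and $V_q/q\to V$.

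Theorem 2.1 of that paper gives sufficient conditions for $F_n\to e^{-V}$. Let $\theta=V(0,\infty,\dots,\infty)$, which is the extremal index of Hsing, Hüsler and Reiss for the first component.

**Theorem 2.3.** *Assume (2.4) and (2.5), and suppose that $r_n=\rho_{11}(\cdot,n)$ are profiles.*

*(i) Suppose also that $\rho_{i1}(k,n)=\rho_{i1}(0,n)r_n(k)$ for all $i$ and $k\ge1$, which is automatic if $d=1$. Then for every $\mathbf x$,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\big|F_n(\mathbf x)-e^{-\vartheta_{n,K}V(\mathbf x)}\big|=0 .$$
*If moreover $\delta_{11}(1)=\infty$, then $F_n(\mathbf x)-e^{-\vartheta_nV_1(\mathbf x)}\to0$.*

*(ii) Without the additional assumption of (i), condition (2.3) holds if and only if $\theta>0$ and $F_n\to e^{-V}$ pointwise.*

Monotonicity is used in both necessity statements and throughout Theorem 2.3. For arrays with oscillating autocorrelations we prove only the sufficient condition of Theorem 1.1.

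## 3. Further Results and Proofs

Write
$$L=\ln n,\quad\beta=\sqrt{2L},\quad U=\beta B,\quad r_k=r_n(k),\quad g_k=\ln(n/k)-Lr_k,\quad h_k=\ell_k^{1/4}.$$
The constraints in (1.2) are then $U(r_k)<g_k$. Given $K$, let $\mathcal I=\{k:K\le k\le n/K\}$ and $c_K=\frac14(\ln K)^{1/4}$. Let $k_j=2^jK$, $j\ge0$, run over the numbers of this form in $\mathcal I$, and let $m$ be the largest of them.

Inequalities are asserted for large $K$ and $n\ge n_0(K)$. Constants $C$ depend on neither $n$ nor $K$. The symbol $\epsilon_K$ denotes quantities that do not depend on $n$ and tend to $0$ as $K\to\infty$. The variables $\xi,\xi_l$ are standard normal and independent of everything else.

Each unit interval contains at most four of the values $\ell_{k_j}$, and all these values are at least $\ln K$. Hence
$$\sum_j\big(\ell_{k_j}^{-2}+\ell_{k_j}^2e^{-h_{k_j}/2}\big)\le\epsilon_K. \tag{3.1}$$

We use the normal comparison lemma in its integrated form (Leadbetter, Lindgren and Rootzén, 1983, proof of Theorem 4.2.1). If $Z,Z'$ are standard Gaussian vectors with correlations $\rho_{ab},\rho'_{ab}$, and $\varphi(\cdot,\cdot\,;t)$ is the standard bivariate normal density with correlation $t$, then
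$$P(Z\le\mathbf v)-P(Z'\le\mathbf v)\le\sum_{a<b}\Big[\int_{\rho'_{ab}}^{\rho_{ab}}\varphi(v_a,v_b;t)\,dt\Big]_+ . \tag{3.2}$$
This contains Slepian's inequality.

We have $\Psi_n'(t)=\varphi(b_n,b_n;t)$ and $e^{-b_n^2}\sim4\pi L/n^2$. For $v,v'\ge w>0$, also $\varphi(v,v';t)\le(2\pi)^{-1}(1-t^2)^{-1/2}e^{-w^2/(1+t)}$. Thus, for fixed $x$ and $v,v'\ge u_n(x)$,
$$\begin{aligned}&\varphi(v,v';t)\le C\Psi_n'(t)\ \text{ and }\ \Psi_n'(t)\ge L/(Cn^2)&&(0\le t<1),\\&\varphi(v,v';t)\le CL/n^2&&(-1<t\le1/L).\end{aligned}\tag{3.3}$$

Finally, exponential tilting gives $P(\xi>A)\le C(1+a)^{-1}e^{a^2/2-aA}$ for $a\ge0$ and all real $A$. Take $a=\beta\sqrt s$, and use $\beta b_n=2L-\frac12\ln(4\pi L)$ and $(4\pi L)^s\le1+4\pi Ls$. This yields
$$P\big(\sqrt s\,\xi>sb_n-y/\beta\big)\le Ce^{y-sL},\qquad s\in[0,1],\ y\in\mathbb R. \tag{3.4}$$

**Lemma 3.1.** *If $\vartheta_n\to1$, then (2.1) holds and $\sum_kr_k=o(n/L)$. If (2.1) holds, then $\vartheta_{n,K}-\vartheta_n\to0$ for each $K$.*

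**Proof.** The $k$th constraint holds if $r_k=0$ and fails if $r_k=1$. Otherwise it has probability $\Phi(g_k/\sqrt{2Lr_k(1-r_k)})$. So $\vartheta_n>1/2$ forces $Lr_k<\ln(n/k)$ for all $k\le n/2$. If $\vartheta_n\to1$, the choices $k=1$ and $k=\lceil\varepsilon n\rceil$ give (2.1). Dominated convergence then gives the bound on the sum.

Under (2.1), each constraint with $k<K$ has probability tending to one. For $n/K<k\le n/2$ we have $g_k\ge\ln2-o(1)$, while $\max_{k>n/K}|U(r_k)|\to0$ in probability. $\square$

**Lemma 3.2.** *For every profile,*
$$P\big(U(r_k)<g_k-h_k,\ k\in\mathcal I\big)\ge\vartheta_{n,K}-\epsilon_K .$$
*Further, there is a set $R\subset\mathcal I$ such that $L|r_k-r_{k'}|\le2\ell_k$ whenever $k,k'\in R$ and $k\le k'<2k$, and*
$$P\big(U(r_k)\le g_k+2h_k,\ k\in R\big)\le\vartheta_{n,K}+\epsilon_K .$$

**Proof.** Let $\tau(t)=L\min(t,1-t)$. On $[0,\frac12]$ we may write $U(t)=\sqrt2(1-t)W(Lt/(1-t))$ with $W$ a Brownian motion, and symmetrically on $[\frac12,1]$. The function $\psi(s)/s$ is eventually decreasing. Hence, for every $c'>2$, the law of the iterated logarithm gives
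$$P\big(|U(t)|\le c'\psi(\tau(t)\vee\ln K)\text{ for all }t\in[0,1]\big)\ge1-\epsilon_K. \tag{3.5}$$
Call this event $G$ when $c'=3$. Since $s\mapsto\min(s,L-s)$ is $1$-Lipschitz,
$$|\tau(r_k)-\ell_k|\le|g_k|. \tag{3.6}$$
If $k\in\mathcal I$ and $|g_k|>\ell_k/2$, then $\tau(r_k)\vee\ln K\le3|g_k|$. Therefore $|U(r_k)|+2h_k<|g_k|$ on $G$.

If $g_k<-\ell_k/2$ for some $k\in\mathcal I$, it follows that $\vartheta_{n,K}\le\epsilon_K$, and both claims hold with $R=\{k\}$.

Otherwise let $R=\{k\in\mathcal I:|g_k|\le\ell_k/2\}$. This set has the required spacing property, and on $G$ we have $U(r_k)<g_k-h_k$ for all $k\in\mathcal I\setminus R$. Put
$$t_0=\tfrac12\ln K,\qquad f(t)=4\tau(t)\,(\tau(t)\vee t_0)^{-3/4}.$$
By (3.6), $f(r_k)>3h_k$ for $k\in R$. The squared Cameron–Martin norm of $f$ for the process $U$ is $(2L)^{-1}\int_0^1f'(t)^2dt\le18t_0^{-1/2}$. So the laws of $U$ and $U+f$ are within $\epsilon_K$ in total variation. Consequently
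$$\vartheta_{n,K}\le P\big(U(r_k)\le g_k+2h_k,\ k\in R\big)\le P\big(U(r_k)<g_k-h_k,\ k\in\mathcal I\big)+\epsilon_K\le\vartheta_{n,K}+\epsilon_K.\qquad\square$$

**Lemma 3.3.** *Let $(Z_0,\dots,Z_p)$ be standard Gaussian, and let $\kappa_1,\dots,\kappa_p\in\mathcal I$. Suppose that for $l,l'\ge1$,*
$$\operatorname{corr}(Z_0,Z_l)=r_{\kappa_l},\qquad\operatorname{corr}(Z_l,Z_{l'})\ge\min(r_{\kappa_l},r_{\kappa_{l'}}),$$
*and that $\#\{l:\kappa_l\le s\}\le Cs\ell_s^2$ for all $s\in\mathcal I$. Then for $|z|\le c_K$,*
$$P\Big(\max_{l\ge1}Z_l\le u_n(-c_K)\ \Big|\ Z_0=u_n(z)\Big)\ge\vartheta_{n,K}-\epsilon_K .$$

**Proof.** The residuals $Z_l-r_{\kappa_l}Z_0$ are independent of $Z_0$. They have the same variances as the variables
$$B(r_{\kappa_l})+\sqrt{1-r_{\kappa_l}}\,\xi_l,$$
and their covariances are at least as large. By Slepian's inequality we may replace the residuals by these variables.

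Condition on a path with $U(r_k)<g_k-h_k$ for all $k\in\mathcal I$, and note that $g_k=(1-r_k)L-\ln k$. By (3.4), the $l$th variable exceeds $u_n(-c_K)-r_{\kappa_l}u_n(z)$ with probability at most
$$C\exp\big(2c_K+U(r_{\kappa_l})-(1-r_{\kappa_l})L\big)\le C\kappa_l^{-1}e^{-h_{\kappa_l}/2}.$$
Group the $\kappa_l$ into the intervals $[k_j,2k_j)$. By (3.1), these bounds sum to at most $\epsilon_K$. Lemma 3.2 completes the proof. $\square$

**Lemma 3.4.** *Let $q$ divide $K$, and cut $\{1,\dots,m\}$ into consecutive cells $I$ of length $q$. There is a standard Gaussian vector $(T_k)_{k\le m}$, equal to a single variable $T_I$ on each cell, with $0\le\operatorname{corr}(T_k,T_l)\le r_{|k-l|}$ across different cells. For any random levels $v_I$ independent of $T$, it satisfies*
$$P(\exists I:T_I>v_I)\le(\vartheta_{n,K}+\epsilon_K)\sum_IP(T_I>v_I)+\sum_IP\big(v_I<T_I\le u_n(-c_K)\big)+\epsilon_K\frac mn .$$

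**Proof.** For each $j$, cut $\{1,\dots,m\}$ into consecutive *$j$-intervals* of length $k_j$. Attach a Brownian motion $W_I$ to each cell as follows. If $j$ is the least index for which two different cells lie in one $j$-interval, their motions coincide until time $r_{k_j}$ and then continue independently. The variables $T_I=W_I(1)$ have correlations as required.

For a Brownian motion $W$, put $Y(t)=\beta(W(t)-tb_n)+Lt$. By (3.4), $P(Y(t)>y)\le Ce^{-y}$. The process $Y$ has independent increments and negative drift. Its maximal increase over a time $1/L$ is therefore stochastically bounded by $\sqrt2|\xi|$. Hence, for $S\subset[0,1]$,
$$P\big(\sup\nolimits_SY>y\big)\le C(1+L\operatorname{diam}S)e^{-y}.$$

Take $R$ from Lemma 3.2. Call a $j$-interval *bad* if the path shared by its cells has $Y(r_k)>\ln(n/k)+h_k$ for some $k\in R\cap[k_j,2k_j)$. This has probability at most $C\ell_{k_j}e^{-h_{k_j}}k_j/n$. There are $m/k_j$ intervals at level $j$. By (3.1), the probability that any interval at any level is bad is at most $\epsilon_Km/n$.

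Suppose that no interval is bad and that $T_I>u_n(-c_K)$. Then the bridge $U_I(t)=\beta(W_I(t)-tT_I)$ satisfies
$$U_I(r_k)\le g_k+h_k+c_K\le g_k+2h_k,\qquad k\in R.$$
This bridge is independent of $(T_I,v_I)$. Now apply Lemma 3.2 and a union bound. $\square$

**Lemma 3.5.** *Let $J_1,\dots,J_{\lfloor n/m\rfloor}$ be the consecutive intervals of length $m$ in $\{1,\dots,n\}$, and put $\pi_s=P(\bigcup_{k\in J_s}E_k)$. Under Assumption B,*
$$F_n(\mathbf x)\le\exp\Big(-\sum_s\pi_s\Big)+\epsilon_K.$$
*For a stationary array satisfying (2.5), $|F_n(\mathbf x)-e^{-n\pi_1/m}|\le\epsilon_K$.*

**Proof.** Delete the last $\lceil n/K^2\rceil$ indices of each interval, and the indices outside all intervals. Since $P(E_k)\le C/n$, this changes $F_n$ and $\sum_s\pi_s$ by at most $C/K$.

Use (3.2) and (3.3) to compare with independent copies of the shortened blocks. Under Assumption B, the error in the upper bound is at most
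$$C\Delta_n+CLr_{\lceil n/K^2\rceil}=o(1),$$
by Lemma 3.1. Under (2.5), the error is $o(1)$ in both directions. Finally, $\pi_s\le C/K$ gives $\prod_s(1-\pi_s)=\exp(-\sum_s\pi_s)+O(1/K)$. $\square$

**Proof of Theorem 1.1.** Fix $\mathbf x$.

*Step 1: the lower bound.* Sum over all $i,j$ and $k\ne l$. By (3.3) and Lemma 3.1,
$$\sum[\rho_{ij}(k,l,n)]_+\le2d^2n\sum_kr_k+C\Delta_nn^2/L=o(n^2/L).$$
The sum of all entries in a row of the array has non-negative variance. Hence the negative parts sum to at most $nd^2+o(n^2/L)$. By (3.2) and (3.3), $F_n(\mathbf x)\ge\prod_kP(E_k^c)-o(1)$.

*Step 2: one component at each time.* Let $w=u_n(\min_ix_i)$, and let $J$ be one of the intervals $J_s$, relabelled as $\{1,\dots,m\}$. Choose arbitrary indices $i(k)$. Put $Z_k=X^{(i(k))}_{n,k}$ and $N=\#\{k\in J:Z_k>w\}$. We claim that, uniformly in these choices,
$$E(N-1)_+\le\epsilon_Km/n. \tag{3.7}$$

For each $j$, cut the positive integers into periods of length $p_j=k_j\lceil\ell_{k_j}^2\rceil$, and delete the last $k_j$ points of every period. Let $A$ consist of the points of $J$ that are never deleted. By (3.1), $|A|\ge(1-\epsilon_K)m$.

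For $k\neq l$ in $A$, let $\kappa(k,l)$ be the largest spacing between consecutive points of $A$ on the way from $k$ to $l$. Put $\kappa(k,k)=0$. Then $\kappa$ is an ultrametric and $\kappa(k,l)\le|k-l|$. If $\kappa(k,l)\le k_j$, then $k$ and $l$ lie in the same period of length $p_j$. Consequently
$$\#\{l:\kappa(k,l)\le s\}\le Cs\ell_s^2,\qquad s\in\mathcal I.$$

With the conventions $r_0=1$ and $r_n=0$,
$$r_{\kappa(k,l)}=\sum_{s=0}^{n-1}(r_s-r_{s+1})\mathbf 1\{\kappa(k,l)\le s\}.$$
Each indicator describes an equivalence relation. So this is the correlation matrix of a standard Gaussian vector $(Z'_k)_{k\in A}$. Since $r_{\kappa(k,l)}\ge r_{|k-l|}$, (3.2) and (3.3) give
$$P(N\ge1)\ge\sum_{k\in A}P\big(w<Z_k'\le u_n(c_K),\ Z'_l\le w\text{ for all }l\in A\setminus\{k\}\big)-C\Delta_n .$$

Condition on $Z_k'$. At most $p_0$ indices $l\neq k$ have $\kappa(k,l)<K$, and $p_0$ is bounded in $n$. Each of them exceeds $w$ with conditional probability $o(1)$, because $(1-r_1)L\to\infty$. Lemma 3.3 applies to the other indices, by the ultrametric inequality. Since $\vartheta_{n,K}\ge\vartheta_n\to1$, we obtain
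$$P(N\ge1)\ge m(1-\Phi(w))-\epsilon_Km/n=EN-\epsilon_Km/n.$$
This is (3.7).

*Step 3: all components.* Let $S=\sum_{k\in J}\mathbf 1_{E_k}$. Choose the $i(k)$ independently and uniformly, independently of the array. Given the array, the times counted by $S$ are counted by $N$ independently, each with probability at least $1/d$. Pairing the first such time with each later one gives
$$E(N-1)_+\ge d^{-2}E(S-1)_+.$$
By (3.7), $\pi_s\ge\sum_{k\in J_s}P(E_k)-\epsilon_Km/n$. Lemma 3.5 now yields
$$F_n(\mathbf x)\le\exp\Big(-\sum_kP(E_k)\Big)+\epsilon_K\le\prod_kP(E_k^c)+\epsilon_K .$$

Together with Step 1, this proves the convergence pointwise. By the case $d=1$, all margins converge to the continuous function $\Lambda$. Monotonicity and a finite grid then give uniformity. The final assertion follows from the theorem of Hüsler and Reiss. $\square$

**Proof of Theorem 1.2.** (i) Compare the first component with $\lceil n/m\rceil$ independent copies of the vector in Lemma 3.4, with $q=1$. Slepian's inequality gives
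$$P(M_n^{(1)}\le u_n(x))\ge\exp(-\vartheta_{n,K}e^{-x})-\epsilon_K .$$
Hence (2.3) holds. By Lemma 3.1 it remains to prove (2.1).

Suppose that $(1-r_1)L\le c$ along a subsequence. Compare with independent pairs of correlation $1-c/L$. The lower limit of $P(M_n^{(1)}\le u_n(x))$ along the subsequence is then at least
$$H_{\sqrt c}(x,x)^{1/2}=\Lambda(x)^{\Phi(\sqrt c)}>\Lambda(x),$$
a contradiction.

Suppose that $Lr_{\lceil n/p\rceil}\ge c>0$ along a subsequence, for some integer $p$. Compare with $p$ independent blocks of nearly equal length, each equicorrelated with correlation $c/L$; this device is due to Mittal and Ylvisaker (1975). Conditioning on the common variable of each block, we find that the lower limit is at least
$$\Big(E\exp\big(-p^{-1}e^{-x-c+\sqrt{2c}\,\xi}\big)\Big)^p.$$
By the strict Jensen inequality this exceeds $\Lambda(x)$, again a contradiction.

(ii) Sufficiency follows from Theorem 1.1. If $F_n\to H_\lambda$, part (i) applies to both components. The event in (1.2) for the maximum of two profiles contains the intersection of their separate events. Hence $\vartheta_n\to1$. $\square$

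**Proof of Theorem 2.3.** Write $X_k=X^{(1)}_{n,k}$ and $V=V(\mathbf x)$. By Lemma 3.5 it suffices to estimate $n\pi_1/m$. Regressing $X_1$ on each $X^{(i)}_{n,1}$ and using $\delta_{i1}(0)<\infty$ gives
$$\lim_{c\to\infty}\limsup_{n\to\infty}nP\big(E_1,\ X_1\notin(u_n(-c),u_n(c)]\big)=0. \tag{3.8}$$

Following the last-exceedance decomposition of O'Brien (1987), define for $k\le m$
$$A_k=E_k\cap E^c_{k+1}\cap\dots\cap E^c_{k+K-1}\cap\{u_n(-c_K)<X_k\le u_n(c_K)\},$$
$$A_k'=\{X_l\le u_n(-c_K)\text{ for }k+K\le l\le m\}.$$
The events $A_k\cap A_k'$ are disjoint, so $\pi_1\ge\sum_kP(A_k\cap A_k')$. By (3.8), $nP(A_k)\ge V-\epsilon_K$. Since $r_n$ is monotone, Lemma 3.3 applies with $\kappa_l=l-k$ and gives
$$P\big(A_k'\mid X_k=u_n(z)\big)\ge\vartheta_{n,K}-\epsilon_K,\qquad|z|\le c_K. \tag{3.9}$$

*Part (i), lower bound for $\pi_1$.* The residuals $D_k^{(i)}=X^{(i)}_{n,k}-\rho_{i1}(0,n)X_k$ are independent of the whole first component, and their variances are $O(1/L)$. We have $E_k=\{X_k>v_k\}$, where
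$$v_k=\min_i\frac{u_n(x_i)-D_k^{(i)}}{\rho_{i1}(0,n)}\ge u_n(\min_ix_i)-2\max_i|D^{(i)}_k|. \tag{3.10}$$
Given $D$ and $X_k$, the variables $X_l$ with $l>k$ have covariances $r_{|l-l'|}-r_{l-k}r_{l'-k}\ge0$, where $r_0=1$. By Slepian's inequality, $A_k$ and $A_k'$ are conditionally non-negatively correlated. Thus (3.9) gives
$$n\pi_1/m\ge\vartheta_{n,K}V-\epsilon_K.$$

*Part (i), upper bound for $\pi_1$.* The quantity $\sqrt{1-\rho}$ satisfies the triangle inequality. If $\delta_{11}(1)=\infty$, this and monotonicity give $\delta_{ij}(k)=\infty$ for all $k\ge1$, so $V=V_1$. Condition on $D$ and apply Slepian's inequality, then Lemma 3.4 with $q=1$, then (3.8). This gives $n\pi_1/m\le\vartheta_{n,K}V+\epsilon_K$. In this case Lemma 3.1 also allows us to replace $\vartheta_{n,K}$ by $\vartheta_n$.

Now let $\delta_{11}(1)<\infty$. Fix $q$ and $\gamma>0$, and let $K$ be a multiple of $q$. Let $\Gamma$ be the correlation matrix of
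$$\sqrt{1-\gamma/L}\,X_k+\sqrt{\gamma/L}\,\xi_k,\qquad1\le k\le q.$$
The matrix $Q=(L(1-r_{|k-l|}))_{k,l\le q}$ is bounded in $n$, and $y^\top Qy\le0$ for $y\perp\mathbf 1$. Define $\Sigma=\Gamma-(1-a/L)\mathbf1\mathbf1^\top$. Then
$$L\Sigma=(a-\gamma)\mathbf1\mathbf1^\top+\gamma\,\mathrm{Id}-(1-\gamma/L)Q.$$
Splitting a vector into parts parallel and orthogonal to $\mathbf 1$ shows that $\Sigma$ is positive semidefinite for a large constant $a=a(q,\gamma)$.

Take $T$ from Lemma 3.4. On each cell take an independent $N(0,\Sigma)$ vector $\eta$, with $T$, $\eta$ and $D$ mutually independent. Put $Y_k=\sqrt{1-a/L}\,T_k+\eta_k$. Then $Y$ is standard Gaussian, has correlation matrix $\Gamma$ on each cell, and satisfies $\operatorname{corr}(Y_k,Y_l)\le r_{|k-l|}$. Slepian's inequality, applied given $D$, yields
$$\pi_1\le P(\exists I:T_I>v_I),\qquad v_I=\min_{k\in I}\frac{v_k-\eta_k}{\sqrt{1-a/L}}.$$

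By (3.10), $\zeta=\beta(b_n-v_I)$ has a Gaussian-type upper tail, uniformly in $n$. So (3.4) with $s=1$ gives
$$nP\big(v_I<T_I\le u_n(-c_K)\big)\le CE[e^\zeta;\zeta>c_K]\le\epsilon_K.$$

For a standard Gaussian pair $(X,Y)$ with correlation $\rho=\sqrt{1-\gamma/L}$ and any real $v$,
$$P(Y>v\ge X)=\int_\rho^1\varphi(v,v;t)\,dt\le C\sqrt{\gamma/L}\,e^{-v^2/2}\le C\sqrt\gamma\,n^{-1}e^{b_n(b_n-v)}.$$
Apply this at each level $v_k$, $k\in I$, and average using (3.10). We get
$$nP(T_I>v_I)\le V_q+Cq\sqrt\gamma+o(1),$$
with $C$ independent of $q$ and $\gamma$. Lemma 3.4 now gives
$$n\pi_1/m\le\vartheta_{n,K}\big(V_q/q+C\sqrt\gamma\big)+\epsilon_K,$$
where $\epsilon_K$ may depend on $q$ and $\gamma$. Since $\vartheta_{n,K}$ is non-decreasing in $K$, the resulting lower bound for $F_n$ extends to all large $K$. Let $K\to\infty$, and then $\gamma\to0$ and $q\to\infty$. This proves (i).

*Part (ii).* Assume (2.3). First restrict $X_k$ to a fixed window by (3.8), and then use (3.9). This gives $nP(A_k\setminus A_k')\le\epsilon_K$, and hence $n\pi_1/m\ge V-\epsilon_K$. A union bound over cells gives $n\pi_1/m\le V_q/q+o(1)$ for every $q$. Therefore $F_n\to e^{-V}$.

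To show that $\theta>0$, fix $K$ for which the right side of (3.9) is eventually at least $\frac12$. The events $\{u_n(0)<X_k\le u_n(c_K)\}\cap A_k'$ are disjoint as $k$ runs over the multiples of $K$. Hence
$$V_q(0,\infty,\dots,\infty)\ge\tfrac12(1-e^{-c_K})\lfloor q/K\rfloor,$$
and $\theta>0$.

Conversely, let $F_n\to e^{-V}$ and $\theta>0$. Sending $x_2,\dots,x_d$ to infinity gives $P(M_n^{(1)}\le u_n(0))\to e^{-\theta}$. Part (i), applied to the first component alone, then forces (2.3). $\square$

**Proof of Corollary 2.1.** (i) Take $r_k=\sigma$ for $k<n^\alpha$ and $r_k=\varepsilon_n/L$ otherwise. The event in (1.2) holds whenever
$$U(\sigma)<(1-\alpha-\sigma)L\quad\text{and}\quad U(\varepsilon_n/L)<\ln2-\varepsilon_n.$$
Both events have probability tending to one.

(ii) The array exists because the triangular function is positive definite. By Theorem 2.3(i), it suffices to compute $\lim\vartheta_n$. The constraints with $k\ge m_n$ hold automatically. For $k<m_n$ we have $g_k\ge\gamma\sqrt L+L(\sigma-r_k)$. By continuity of $B$,
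$$\vartheta_n\ge P\big(\sqrt2B(t)<\gamma+\sqrt L(\sigma-t),\ 0\le t\le\sigma\big)\to P\big(\sqrt2B(\sigma)<\gamma\big)=\vartheta .$$
For $k=\lfloor m_n/L\rfloor$ we have $r_k\to\sigma$ and $g_k=\gamma\sqrt L+O(\ln L)$. This single constraint gives $\limsup\vartheta_n\le\vartheta$. $\square$

**Proof of Corollary 2.2.** Let $2<c'<c$. Condition (2.2) says that $g_k\ge c\psi(\ell_k)$. The function $\psi$ is subadditive for large arguments. So on the event in (3.5), using (3.6), we have for all $k\in\mathcal I$
$$U(r_k)\le c'\psi(\ell_k+g_k)\le(c'/c)g_k+c'\psi(g_k)<g_k.$$
This proves (2.3). Lemma 3.1 gives the second assertion.

Now let $0<c<2$ and $f(s)=\ln s+c\psi(\ln s)$, which is increasing and concave for large $s$. For a large integer $p$, put
$$r_n(0)=1,\qquad r_n(k)=(1-f(k+p)/L)_+\quad(k\ge1).$$
This sequence is convex and decreases to zero, so it is an autocorrelation by Pólya's criterion. It satisfies (2.2), and it vanishes at lags of order $n$.

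For fixed $p$, the variables $U(r_k)$ converge in finite-dimensional distributions to $W(2f(k+p))$, with $W$ a Brownian motion. Also $g_k\to f(k+p)-\ln k$, and this limit is asymptotic to $c\psi(f(k+p))$ as $k\to\infty$. The times $f(k+p)$ tend to infinity with vanishing spacings. The law of the iterated logarithm therefore gives
$$\limsup_{k\to\infty}\frac{W(2f(k+p))}{\psi(f(k+p))}=2>c\quad\text{a.s.}$$
Hence $\vartheta_n\to0$ for each fixed $p$, and also for $p=p_n\to\infty$ slowly enough. For such $p_n$ condition (2.1) holds, and Theorem 2.3(i) gives $F_n(x)\to1$. $\square$
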